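# Existence and Uniqueness without Compactness for Total Variation Denoising with Cauchy Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sciacchitano, Dong, and Zeng denoise images with Cauchy noise of scale $\gamma$ by minimizing the sum of the total variation, a logarithmic fidelity term, and a quadratic penalty of weight $\mu$. We give a short proof of their existence and uniqueness theorem that uses no compactness result and extracts no subsequence. For bounded data on a bounded open set and any $\mu\ge0$, a minimizer is obtained as the pointwise upper limit of a suitable minimizing sequence, and every minimizer lies between the extreme values of the data. The minimizer is unique if $8\mu\gamma^2\ge1$. An example shows that this condition cannot be weakened.

**Key words.** Cauchy noise, image denoising, submodularity, total variation regularization, variational model.

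**AMS subject classifications.** 49J45, 26B30, 68U10, 94A08

## 1. Introduction.

Impulsive noise in images is often modeled by the Cauchy distribution. The observed image is then $f=u+v$, where $u$ is the clean image on a domain $\Omega\subset\mathbb R^2$ and the noise $v$ has density $\gamma/(\pi(\gamma^2+v^2))$, with $\gamma>0$.

Rudin, Osher, and Fatemi [11] introduced the total variation (TV), denoted here by $J$, as a regularizer for Gaussian denoising. Aubert and Aujol [2] and Dong and Zeng [6] studied TV models for multiplicative noise. For Cauchy noise, Sciacchitano, Dong, and Zeng [12] proposed the problem

$$
\inf_{u\in BV(\Omega)}E(u),\qquad E(u):=J(u)+\frac\lambda2\int_\Omega\Big(\log\big(\gamma^2+(u-f)^2\big)+\mu(u-u_0)^2\Big)\,\mathrm dx, \tag{1.1}
$$

where $\lambda>0$ and $u_0$ is the median filtered version of $f$. The nonconvex model with $\mu=0$ was studied further by Mei *et al.* [9].

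The main theorem of [12], Theorem 4.2 in the preprint numbering that we follow, concerns bounded $f$. It asserts that (1.1) has a unique solution, lying between the extreme values of $f$ and $u_0$. Its uniqueness part rests on the condition $8\mu\gamma^2\ge1$. This condition is derived in the proof of Proposition 4.1 there, but is misprinted as $8\mu\gamma\ge1$ in the statement of that proposition and is not repeated in the theorem.

We know of two earlier routes to existence. The proof in [12] truncates a minimizing sequence and then applies the compact embedding of $BV(\Omega)$ into $L^1(\Omega)$. When $E$ is convex, one can instead use weak compactness in $L^2(\Omega)$ and the weak lower semicontinuity of convex functionals [7, Chapter II]. Both routes need a compactness theorem and, in addition, an inequality for the TV of a truncated function.

In this paper we show that the compactness theorem can be dropped. The truncation inequality is a special case of the submodularity of TV, and submodularity already gives existence: the maximum of several almost minimizers is an almost minimizer, with the errors adding up. If the errors are summable, the upper limit of the sequence is therefore a minimizer. The whole proof, including that of submodularity, starts from the definition of TV and needs only calculus, mollification, and dominated convergence. For bounded data it gives existence and the bounds for every $\mu\ge0$, so it covers Theorem 3.1 of [12] as well.

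The ingredients are known. Submodularity of TV is classical [5, 8], and [12] uses it for a comparison principle. Taking the upper limit of a sequence with summable errors is the device of a familiar proof of the Hahn decomposition theorem. Related existence results were given by Milgrom and Roberts [10] for supermodular functions on complete lattices and by Bérczi, Imolay, and Schweitzer [3, Lemma 6.5] for submodular set functions. The uniqueness argument is that of [12]. Our contribution is the use of this device for (1.1), together with an example showing that uniqueness can fail whenever $8\mu\gamma^2<1$. The extension to blurred images, mentioned without proof in [12, Section 4.3], is not treated here.

Section 2 establishes existence and the bounds. Section 3 deals with uniqueness and its failure, and Section 4 concludes.

## 2. Variational model.

Throughout, $\Omega\subset\mathbb R^2$ is a nonempty bounded open set, $\lambda,\gamma>0$, and $\mu\ge0$. Infima and suprema over $\Omega$ are essential ones, and we write $u\vee v=\max\{u,v\}$ and $u\wedge v=\min\{u,v\}$. Except in Section 3.2, the only property of $u_0$ that we use is boundedness, which the median filter inherits from $f$.

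### 2.1. Total variation regularization.

Call $\xi\in C_c^\infty(\Omega,\mathbb R^2)$ a *test field* if $|\xi|\le1$. For $u\in L^1(\Omega)$,

$$
J(u):=\sup\Big\{\int_\Omega u\operatorname{div}\xi\,\mathrm dx\ \Big|\ \xi\text{ is a test field}\Big\}\in[0,\infty],
$$

and $BV(\Omega)=\{u\in L^1(\Omega):J(u)<\infty\}$. As a supremum of continuous linear functionals, $J$ is convex and lower semicontinuous on $L^1(\Omega)$. It vanishes on constants. We need one further property, whose usual proof by smoothing we include.

**Lemma 2.1.** *For all $u,v\in L^1(\Omega)$,*

$$
J(u\vee v)+J(u\wedge v)\le J(u)+J(v). \tag{2.1}
$$

*Proof.* Fix test fields $\xi,\eta$ and an open set $U\Subset\Omega$ containing their supports. For $0<\varepsilon<\operatorname{dist}(U,\partial\Omega)$, let a subscript $\varepsilon$ denote convolution with a standard even mollifier of radius $\varepsilon$. If $\zeta$ is a test field supported in $U$, then $\zeta_\varepsilon$ is a test field, so

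$$
-\int_U\nabla u_\varepsilon\cdot\zeta\,\mathrm dx=\int_\Omega u\operatorname{div}\zeta_\varepsilon\,\mathrm dx\le J(u).
$$

The supremum over $\zeta$ gives $\int_U|\nabla u_\varepsilon|\,\mathrm dx\le J(u)$, and likewise for $v$. On $U$ define the smooth functions

$$
p^\pm=\tfrac12\Big(u_\varepsilon+v_\varepsilon\pm\sqrt{(u_\varepsilon-v_\varepsilon)^2+\varepsilon^2}\Big).
$$

By the chain rule, $\nabla p^\pm=\frac{1\pm\theta}2\nabla u_\varepsilon+\frac{1\mp\theta}2\nabla v_\varepsilon$, where $\theta=(u_\varepsilon-v_\varepsilon)/\sqrt{(u_\varepsilon-v_\varepsilon)^2+\varepsilon^2}$. Since $|\theta|<1$, we have $|\nabla p^+|+|\nabla p^-|\le|\nabla u_\varepsilon|+|\nabla v_\varepsilon|$. Integration by parts yields

$$
\int_U\big(p^+\operatorname{div}\xi+p^-\operatorname{div}\eta\big)\,\mathrm dx\le J(u)+J(v).
$$

As $\varepsilon\to0$, we have $p^+\to u\vee v$ and $p^-\to u\wedge v$ in $L^1(U)$. Pass to the limit and take the supremum over $\xi$ and $\eta$. ∎

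### 2.2. Existence of a solution.

We write $E=J+H$, where

$$
H(u):=\frac\lambda2\int_\Omega h(x,u(x))\,\mathrm dx,\qquad h(x,t):=\log\big(\gamma^2+(t-f(x))^2\big)+\mu\big(t-u_0(x)\big)^2 .
$$

The next result needs no convexity. With $\mu=0$ and $u_0=f$, it contains Theorem 3.1 of [12].

**Theorem 2.2.** *Let $f,u_0\in L^\infty(\Omega)$ and $\mu\ge0$. Then (1.1) has a solution, and every solution $u$ satisfies, almost everywhere,*

$$
a:=\min\{\inf_\Omega f,\inf_\Omega u_0\}\le u\le\max\{\sup_\Omega f,\sup_\Omega u_0\}=:b. \tag{2.2}
$$

*Proof.* The infimum $m$ in (1.1) is finite, because $h\ge2\log\gamma$ and $E(0)<\infty$. Let $X=\{u\in L^1(\Omega):a\le u\le b\}$ and $Tu=(u\vee a)\wedge b$. Two applications of (2.1) with constant $v$ give $J(Tu)\le J(u)$. Wherever $Tu\ne u$, the value $Tu$ is strictly closer than $u$ to both $f$ and $u_0$, so $h(x,Tu)<h(x,u)$. Thus $E(Tu)<E(u)$ whenever $u\notin X$ and $E(u)<\infty$. Hence every solution lies in $X$, and $m=\inf_XE$.

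On $X$, consider the excess $e:=E-m\ge0$. At each point, $u\vee v$ and $u\wedge v$ are $u$ and $v$ in some order, so $H(u\vee v)+H(u\wedge v)=H(u)+H(v)$. Adding this to (2.1), we obtain

$$
e(u\vee v)\le e(u\vee v)+e(u\wedge v)\le e(u)+e(v). \tag{2.3}
$$

If $v_k\in X$ and $v_k\to v$ almost everywhere, dominated convergence gives $v_k\to v$ in $L^1(\Omega)$ and $H(v_k)\to H(v)$. Therefore

$$
e(v)\le\liminf_{k\to\infty}e(v_k). \tag{2.4}
$$

Now choose $u_n\in X$ with $e(u_n)\le2^{-n}$ for $n\ge1$. By (2.3), $e(u_n\vee\dots\vee u_k)\le2^{1-n}$ for all $k\ge n$. Applying (2.4) as $k\to\infty$, and again as $n\to\infty$, we get

$$
e\Big(\sup_{k\ge n}u_k\Big)\le2^{1-n}\qquad\text{and then}\qquad e\Big(\limsup_{n\to\infty}u_n\Big)=0 .
$$

So $u=\limsup_nu_n$ satisfies $E(u)=m$. In particular $J(u)<\infty$, and $u$ solves (1.1). ∎

**Remark 2.3.** No compactness is concealed in this argument. It uses only that $J$ is nonnegative, vanishes on constants, is lower semicontinuous on $L^1(\Omega)$, and satisfies (2.1). It therefore also gives a minimizer in $L^1(\Omega)$ when $J$ is replaced by $\iint w(x,y)|u(x)-u(y)|\,\mathrm dx\,\mathrm dy$ with $0\le w\in L^\infty(\Omega\times\Omega)$, for which (2.1) holds at the level of the integrand. That functional is bounded on all of $X$, so it provides no compactness; compare [4].

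## 3. Convex variational model.

We now determine when the quadratic penalty guarantees uniqueness.

### 3.1. Existence and uniqueness of a solution.

The threshold comes from completing a square.

**Proposition 3.1.** *If $8\mu\gamma^2\ge1$, then $t\mapsto h(x,t)$ is strictly convex.*

*Proof.* With $s=t-f(x)$,

$$
\partial_t^2h(x,t)=2\mu+2\frac{\gamma^2-s^2}{(\gamma^2+s^2)^2}=\frac{8\mu\gamma^2-1}{4\gamma^2}+\frac{(s^2-3\gamma^2)^2}{4\gamma^2(\gamma^2+s^2)^2}. \tag{3.1}
$$

This is nonnegative and has at most two zeros, so $\partial_th(x,\cdot)$ is strictly increasing. ∎

The main theorem of [12] follows.

**Theorem 3.2.** *Let $f,u_0\in L^\infty(\Omega)$ and $8\mu\gamma^2\ge1$. Then (1.1) has exactly one solution $u\in BV(\Omega)$, and it satisfies (2.2).*

*Proof.* Theorem 2.2 gives existence and (2.2). If two solutions $u,v$ differed on a set of positive measure, the convexity of $J$ and Proposition 3.1 would give $E(\frac{u+v}2)<\frac12\big(E(u)+E(v)\big)=m$, which is impossible. ∎

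### 3.2. Nonuniqueness below the threshold.

The condition in Theorem 3.2 is needed even when $u_0$ really is the median filtered image. To show this, fix $r\in(0,1]$ and let $u_0(x)$ be the median of $f$ over the window $B_r(x)\cap\Omega$. In this subsection only, we use the Poincaré inequality on a square [1, Theorem 3.44]: there is $C>0$ such that $\|u\|_{L^1}\le CJ(u)$ for every $u\in BV(\Omega)$ with mean zero.

**Proposition 3.3.** *Let $0\le8\mu\gamma^2<1$, $\Omega=(-1,1)^2$, and $f(x)=A\operatorname{sign}(x_1)$ with $A=\sqrt3\,\gamma$. Then (1.1) has at least two solutions for all sufficiently small $\lambda>0$.*

*Proof.* For $x_1\ne0$, more than half of the window lies on the same side of the edge $\{x_1=0\}$ as its center $x$. Hence $u_0=f$, and $h(x,t)=\psi(t-f(x))$ with the even function $\psi(s)=\log(\gamma^2+s^2)+\mu s^2$. It follows that $E$ is invariant under the map $Su(x_1,x_2)=-u(-x_1,x_2)$.

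Let $L=\max_{|s|\le2A}|\psi'(s)|$ and $\lambda\le2/(CL)$. By Theorem 2.2 there is a solution $u$, and $|u|\le A$. Suppose it is unique. Then $Su=u$, so $u$ has mean zero, and

$$
E(u)-E(0)\ge J(u)-\frac{\lambda L}2\|u\|_{L^1}\ge0 .
$$

Thus $0$ is a solution. For constants $c$, however, $E(c)=\lambda\big(\psi(c-A)+\psi(c+A)\big)$. This is an even function of $c$, and by (3.1) its second derivative at $0$ is $2\lambda\psi''(A)<0$. So $E(c)<E(0)$ for small $c\ne0$, a contradiction. ∎

## 4. Conclusion.

For bounded data, one inequality for the total variation gives both the existence of a solution to the Cauchy denoising model (1.1) and its pointwise bounds, for every $\mu\ge0$ and without compactness. Convexity enters only in the proof of uniqueness. The condition $8\mu\gamma^2\ge1$ is exactly the one under which uniqueness holds for all domains, all bounded images, and all $\lambda>0$.
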